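# The Radius of a Polytope as Certified by Sum-of-Squares Multipliers of Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scherer and Hol proved that, on every compact polytope and for some $r$, the polynomial $r^2-\|x\|^2$ has a sum-of-squares representation with quadratic multipliers. We ask by how much $r$ must exceed the true radius. For polytopes in $\mathbb R^n$ described by $m\ge 2n$ inequalities, we show that the worst-case ratio has the exact order $\min\{\sqrt n,(n\ln(m/n))^{1/3}\}$. For multipliers of degree $2k$ and arbitrarily many inequalities, it equals the reciprocal of the largest zero of a Gegenbauer polynomial. For $m=n^2$ and fixed $k\ge2$ our bounds do not match, but they place the growth exponent strictly between $1/4$ and $1/3$ and show that it tends to $1/4$ as $k$ grows. The same ratios measure the conservatism of an S-procedure relaxation for robust least-squares problems with affine polytopic uncertainty.

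## 1 Introduction

Convergence proofs for sum-of-squares (sos) relaxations start from an algebraic certificate that the feasible set is bounded [16, 14]. Suppose that this set is a compact polytope

$$G=\{x\in\mathbb R^n:\ g_1(x)\ge0,\dots,g_m(x)\ge0\}$$

with affine $g_i$. The certificate then reads

$$r^2-\|x\|^2=s_0(x)+s_1(x)g_1(x)+\cdots+s_m(x)g_m(x)\tag{1}$$

with sos polynomials $s_i$. Its existence is due to Jacobi and Prestel [12], and Scherer and Hol [17] showed that quadratic $s_i$ always suffice. In both results $r$ may be as large as necessary. How large does it have to be?

Let $r_k(G)$ be the infimum of all $r\ge0$ for which (1) holds with multipliers of degree at most $2k$, and let $R(G)=\max_{x\in G}\|x\|$. We study

$$\kappa_k(n,m):=\sup_G\frac{r_k(G)}{R(G)}\ \ge 1,$$

where $G$ runs through the polytopes in $\mathbb R^n$ described by at most $m$ inequalities. This number also measures the conservatism of a relaxation proposed in [17] when it is applied to robust least-squares problems.

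Two cases are well behaved. For the standard simplex the proof in [17] gives $r=\sqrt{5+3n}$, but in fact nothing is lost, since

$$1-\|x\|^2=(1+\|x\|^2)\Big(1-\sum_i x_i\Big)+\sum_i\|x-e_i\|^2x_i .$$

If $G=-G$, quadratic multipliers reproduce the constraints $1-(a^Tx)^2\ge0$ for the slabs defining $G$. The theorem of Nemirovski, Roos and Terlaky [15] then gives a ratio $O(\sqrt{\ln m})$.

For general polytopes we know of no earlier estimate of $\kappa_1$ other than the elementary bound $\sqrt n$. Effective versions of Putinar's theorem, including the matrix bounds in [11] and the optimal rates announced in [18], let $k\to\infty$ and have constants that depend on the constraints. In norm maximization, $\sqrt{n/\ln n}$ is the optimal polynomial-time factor for convex bodies given by oracles [4], and polynomially improved factors for $2\to q$ norms were recently obtained in [10]. These results do not determine the strength of (1).

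Our main result is that, for all $m\ge2n$ and up to absolute constant factors,

$$\kappa_1(n,m)\asymp\min\Big\{\sqrt n,\ \big(n\ln\tfrac mn\big)^{1/3}\Big\}.\tag{2}$$

Thus $2n$ inequalities already force a loss of order $n^{1/3}$. The order $\sqrt n$ is reached precisely when $\ln(m/n)$ is at least of order $\sqrt n$. For every $k$ and all $m\ge n\log_2(2n)$ we also prove

$$c_k\,n^{\frac14+\varepsilon_k}\le\kappa_k(n,m)\le C\big(n\ln\tfrac mn\big)^{\frac14+\frac1{16k-4}},\qquad \varepsilon_k:=\frac1{2^{k+2}(k+1)-4}.\tag{3}$$

For $k=1$ both exponents are $1/3$. For $k=2$ they are $3/11$ and $2/7$, so quartic multipliers gain a power of $n$ in the worst case if $m$ is polynomial in $n$. We do not determine the exact exponent for $k\ge2$.

In Section 2 we compute $\sup_m\kappa_k(n,m)$ exactly. Section 3 contains the upper bound in (3). In Section 4 we construct polytopes that complete the proof of (2), and Section 5 gives the lower bound in (3). Section 6 translates the results to robust least-squares problems.

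**Notation.** Throughout, $n\ge2$, $k\ge1$, and polytopes are compact and have more than one point. We write $\|\cdot\|$ for the Euclidean and the spectral norm and $e_j$ for the unit vectors, and we put $g_0=1$. The cone of all right-hand sides of (1) with $\deg s_i\le2k$ is denoted by $Q_k$. By Farkas' lemma it contains $gq^2$ whenever $g$ is affine and nonnegative on $G$ and $\deg q\le k$. A linear functional $\Lambda$ on the polynomials of degree at most $2k+1$ is *feasible* if $\Lambda(1)=1$ and $\Lambda\ge0$ on $Q_k$. We then set $|q|:=\Lambda(q^2)^{1/2}$ for polynomials with $\deg q\le k$. The positive constants $c,C$ may change from line to line and are absolute, except in Section 5.

## 2 The exact constant for arbitrarily many constraints

Let $p_0,p_1,\dots$ be the orthonormal polynomials, with positive leading coefficients, for the distribution of $x_1$ on the unit sphere of $\mathbb R^n$. These are the Gegenbauer polynomials for the weight $(1-s^2)^{(n-3)/2}$. Let $\xi_{n,k}$ be the largest zero of $p_{k+1}$.

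**Theorem 1** *We have $\sup_m\kappa_k(n,m)=1/\xi_{n,k}$.*

The constant equals $\sqrt n$ for $k=1$ and $\sqrt{(n+2)/3}$ for $k=2$. For polygons it equals $1/\cos(\pi/(2k+2))$. The lower bound rests on a quadrature argument as in de Klerk and Laurent [6]; see also [7]. The new part is that no feasible functional does better than the uniform measure on a sphere. We first record the standard duality.

**Lemma 2** *The polynomial $1$ is an interior point of $Q_k$, and $r_k(G)^2$ is the supremum of $\Lambda(\|x\|^2)$ over all feasible $\Lambda$.*

**Proof.** Let $V$ be the linear space of all $p$ such that $\lambda\pm p\in Q_k$ for some real $\lambda$. Fix $\beta>R(G)$. Then $(\beta\pm x_i)q^2\in Q_k$ for $\deg q\le k$. The identity

$$2\beta(\beta^2-x_i^2)=(\beta+x_i)^2(\beta-x_i)+(\beta-x_i)^2(\beta+x_i)$$

shows that $(\beta^2-x_i^2)q^2\in Q_k$ for $\deg q<k$. By induction, $q^2\in V$ for all monomials $q$ of degree at most $k$. Since $2p^2+2q^2-(p+q)^2$ is a square, this extends to all $q$ of degree at most $k$, and then also $x_iq^2\in V$. These polynomials span the whole space, so $1$ is interior.

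If $0\le\rho<r_k(G)^2$, we can separate $\rho-\|x\|^2$ from $Q_k$ by a nonzero functional. It is positive at the interior point $1$. After normalization it is feasible and satisfies $\Lambda(\|x\|^2)\ge\rho$. The reverse inequality follows by applying $\Lambda$ to (1). ■

**Proof of Theorem 1.** Scale $G$ so that $R(G)=1$, and let $\Lambda$ be feasible. Then

$$\Lambda(q^2)\ge0,\qquad\Lambda((1-u^Tx)q^2)\ge0\qquad\text{for }\|u\|=1,\ \deg q\le k.\tag{4}$$

Averaging $\Lambda$ over the orthogonal group preserves (4) and $\Lambda(\|x\|^2)$, so we replace $\Lambda$ by its average. Put $a_j=\Lambda(\|x\|^{2j})$. Now $\Lambda$ vanishes on forms of odd degree, and on forms of degree $2j$ it equals $a_j$ times the mean over the unit sphere.

The Cauchy–Schwarz inequality for $x_1^{j-1}$ and $\|x\|^2x_1^{j-1}$ gives $a_j^2\le a_{j-1}a_{j+1}$ for $1\le j<k$. We may assume $a_1>0$, and we infer $a_{j+1}/a_j\ge a_1$ for $0\le j<k$.

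Let $J$ be the Jacobi matrix of $p_0,\dots,p_k$. It is tridiagonal and entrywise nonnegative, its diagonal vanishes, and its largest eigenvalue is $\xi_{n,k}$. The forms

$$f_j(x)=a_j^{-1/2}\|x\|^jp_j(x_1/\|x\|),\qquad j=0,\dots,k,$$

are orthonormal for $\Lambda$. Moreover $\Lambda(x_1f_if_j)=0$ unless $|i-j|=1$, and

$$\Lambda(x_1f_jf_{j+1})=\sqrt{a_{j+1}/a_j}\;J_{j,j+1}\ge\sqrt{a_1}\,J_{j,j+1}.$$

Let $v$ be a nonnegative unit eigenvector of $J$ for $\xi_{n,k}$. With $q=\sum v_jf_j$ and $u=e_1$, (4) yields $1\ge\sqrt{a_1}\,\xi_{n,k}$. By Lemma 2, $r_k(G)\le1/\xi_{n,k}$.

Conversely, let $\deg q\le k$. The conditional mean of $q^2$ on the unit sphere given $x_1=s$ is a polynomial $f(s)$ of degree at most $2k$ which is nonnegative on $[-1,1]$. Gauss quadrature at the zeros of $p_{k+1}$ is exact for $(\xi_{n,k}-s)f(s)$, so this polynomial has nonnegative mean. Hence the mean over the sphere of radius $1/\xi_{n,k}$ satisfies (4). It is therefore feasible for every polytope cut out by inequalities $u^Tx\le1$ with $\|u\|=1$. Such polytopes can have $R(G)$ arbitrarily close to $1$. ■

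## 3 Upper bounds in terms of the number of constraints

**Theorem 3** *For all $k\ge1$ and $m\ge2n$ we have $\kappa_k(n,m)\le C\,(n\ln(m/n))^{k/(4k-1)}$.*

We reweight a feasible functional by the constraints, in the spirit of the reweighting technique in [1]. The resulting means

$$\mu_i:=\Lambda(g_ix)/\Lambda(g_i),\qquad i=0,\dots,m,$$

need not lie in $G$, because (1) contains no products $g_ig_j$. The next two lemmas control their size. If $\Lambda(g_i)=0$, then $\Lambda(g_ix)=0$ by Cauchy–Schwarz, and we set $\mu_i=0$. We assume $R(G)=1$.

**Lemma 4** *For every feasible $\Lambda'$ there is a feasible $\Lambda$ with $\Lambda(\|x\|^2)\ge\frac12\Lambda'(\|x\|^2)$ and*

$$\Lambda(g_i^2)\le3n\,\Lambda(g_i)^2,\qquad i=0,\dots,m.\tag{5}$$

**Proof.** Consider the form $\Lambda'(pq)$ on the affine functions. Let $q_1,\dots,q_\nu$, with $\nu\le n+1$, be an orthonormal basis modulo its kernel. Put $\bar x=\nu^{-1}\sum_j\Lambda'(xq_j^2)$. Then $g_i(\bar x)=\nu^{-1}\sum_j\Lambda'(g_iq_j^2)\ge0$, so $\bar x\in G$. Parseval's identity and Cauchy–Schwarz for the form $\Lambda'(g_ipq)$ give

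$$\Lambda'(g_i^2)=\sum_j\Lambda'(g_iq_j)^2\le\Lambda'(g_i)\sum_j\Lambda'(g_iq_j^2)\le(n+1)\Lambda'(g_i)g_i(\bar x).$$

Define $\Lambda(p)=\frac12(\Lambda'(p)+p(\bar x))$. Then $\Lambda'(g_i)g_i(\bar x)\le\Lambda(g_i)^2$ and $g_i(\bar x)\le2\Lambda(g_i)$. Hence $\Lambda(g_i^2)\le\frac12(n+5)\Lambda(g_i)^2$, which implies (5). ■

**Lemma 5** *Let $\Lambda$ be feasible and satisfy (5), and put $X=\Lambda(xx^T)$. Then*

$$(v^T\mu_i)^{4k}\le3n\,v^TXv\qquad\text{for }\|v\|=1,\ i=0,\dots,m.$$

**Proof.** Put $\ell=v^Tx$. By (4) we have $\pm\Lambda(\ell q^2)\le|q|^2$. Polarization gives $\Lambda(\ell pq)\le|p|\,|q|$ for $p,q$ of degree at most $k$. With $q=\ell p$ this yields $|\ell p|\le|p|$ for $\deg p<k$. Therefore

$$\Lambda(g_i\ell^{2k})\le|g_i\ell^{k-1}|\,|\ell^k|\le|g_i|\,|\ell|\le\Lambda(g_i)\sqrt{3n\,v^TXv}.$$

With $s_0=v^T\mu_i$, the univariate polynomial $s^{2k}-s_0^{2k}-2ks_0^{2k-1}(s-s_0)$ is nonnegative and hence sos. If we substitute $s=\ell$, multiply by $g_i$ and apply $\Lambda$, we obtain $\Lambda(g_i\ell^{2k})\ge s_0^{2k}\Lambda(g_i)$. The two estimates prove the claim. ■

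We also need the following theorem of Bárány–Füredi, Carl–Pajor and Gluskin [2, 5, 9]. *The convex hull of $M\ge2j$ points in the unit ball of $\mathbb R^j$ has volume at most $(C\ln(M/j)/j)^{j/2}$ times that of the ball.*

**Proof of Theorem 3.** By Lemmas 2 and 4 it suffices to bound $\operatorname{Trace}X$ in the situation of Lemma 5.

For $\|u\|\le1$, Farkas' lemma gives $1\pm u^Tx=\sum_{i=0}^m\gamma_i^\pm g_i$ with $\gamma_i^\pm\ge0$. Put $w_i^\pm=\gamma_i^\pm\Lambda(g_i)$. Applying $\Lambda$ to the sum of the two identities, and to $x$ times their difference, we get

$$\sum_i(w_i^++w_i^-)=2,\qquad\sum_i(w_i^+-w_i^-)\mu_i=2Xu.$$

So $Xu$ lies in the convex hull of the $M=2m+2$ points $\pm\mu_i$.

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $X$, with orthonormal eigenvectors $u_1,\dots,u_n$. Fix $j\le(n+1)/2$. For $i<j$ choose a unit vector $v_i$ in the span of $u_i$ and $u_{2j-i}$ with $v_i^TXv_i=\lambda_j$. Let $E$ be the span of $v_1,\dots,v_{j-1},u_j$, and let $\Pi$ be the orthogonal projection onto $E$. Then $\dim E=j$ and $\Pi Xu=\lambda_ju$ for $u\in E$.

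Consequently the convex hull of the points $\pm\Pi\mu_i$ contains the ball of radius $\lambda_j$ in $E$. By Lemma 5 these points have norm at most $(3n\lambda_j)^{1/(4k)}$. The volume estimate gives

$$\lambda_j^2\le C\,(3n\lambda_j)^{1/(2k)}\,\frac{\ln(M/j)}j .$$

Put $\vartheta=2k/(4k-1)\le2/3$, and note that $\ln(M/j)\le C(n/j)^{1/4}\ln(m/n)$. Solving for $\lambda_j$, we find

$$\lambda_j\le Cn^{2\vartheta-1}\Big(\frac{\ln(M/j)}j\Big)^{\vartheta}\le\frac Cn\Big(n\ln\frac mn\Big)^{\vartheta}\Big(\frac nj\Big)^{5/6}.$$

Hence $\operatorname{Trace}X\le2\sum_{j\le(n+1)/2}\lambda_j\le C(n\ln(m/n))^\vartheta$, and we take square roots. ■

If the products $g_ig_j$ are added to $Q_k$, then $\|\mu_i\|\le1$ is immediate. Lemmas 4 and 5 become unnecessary, and the same computation with $\vartheta=1/2$ gives the exponent $1/4$. We mention this easier variant only for comparison with Section 5.

## 4 The exact order for quadratic multipliers

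**Theorem 6** *For all $m\ge2n$ we have*

$$c\min\big\{\sqrt n,(n\ln\tfrac mn)^{1/3}\big\}\le\kappa_1(n,m)\le C\min\big\{\sqrt n,(n\ln\tfrac mn)^{1/3}\big\}.$$

The upper bound is contained in Theorems 1 and 3. For the lower bound we take a polytope that lies over a simplex, together with a mixture of Gaussian measures placed above the vertices of the simplex. The polytope is built from the following matrices. Property (b) is the classical Euclidean section phenomenon [13, 8].

**Lemma 7** *Let $d$ be sufficiently large, $N=300d$ and $1\le b\le\sqrt d$. Let $Z$ be a $\frac12$-net of the unit sphere of $\mathbb R^b$ with at most $5^b$ points. Then there exist $A_1,\dots,A_N\in\mathbb R^{b\times d}$ with the following properties.*

*(a) All $b$ singular values of each $A_i$ lie in $[\frac12,2]$.*

*(b) $\sum_i\|A_iy\|\ge\sqrt{db}\,\|y\|$ for all $y\in\mathbb R^d$.*

*(c) $\sum_{j\ne i}\|A_jA_i^T\|^2\le Cb$ for all $i$.*

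*(d) If $a=A_i^Tz$ with $z\in Z$, then $A_ja\neq0$ for all $j\ne i$, and*

$$\sum_{j\ne i}\frac{(a^TA_j^TA_jw)^2}{\|A_ja\|^2}\le C\|w\|^2\qquad\text{for all }w\perp a.$$

**Proof.** We use three standard facts [19].

- The unit sphere of $\mathbb R^p$ has an $\epsilon$-net with at most $(1+2/\epsilon)^p$ points.
- An $L$-Lipschitz function of a standard Gaussian vector is within $Ls$ of its mean, except with probability $2e^{-s^2/2}$.
- The singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, are within $\sqrt q+s$ of $\sqrt p$, except with probability $2e^{-s^2/2}$.

Let the matrices $\sqrt dA_i$ be independent and standard Gaussian. For large $d$, (a) fails with probability at most $2Ne^{-d/32}$.

For a unit vector $y$, the sum $\Phi(y)=\sum_i\|A_iy\|$ is a $\sqrt{N/d}$-Lipschitz function of a standard Gaussian vector. Its mean $\phi$ does not depend on $y$ and is at least $\frac12N\sqrt{b/d}$. Hence $\frac34\phi\le\Phi\le\frac54\phi$ on a $\frac14$-net of the sphere, except with probability $2\cdot9^de^{-N/128}$. Since $\Phi$ is a seminorm, on the whole sphere we then have $\Phi\le\frac53\phi$ and $\Phi\ge\frac34\phi-\frac5{12}\phi=\frac13\phi$. This gives (b).

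For (c) and (d), condition on an $A_i$ that satisfies (a). Write $A_i^T=UT$, where $U$ has $b$ orthonormal columns and $\|T\|\le2$. The matrices $\Gamma_j=\sqrt dA_jU$, $j\ne i$, are independent standard Gaussian $b\times b$ matrices, so $\mathbb E\|\Gamma_j\|^2\le Cb$. The $1$-Lipschitz function $(\sum_{j\ne i}\|\Gamma_j\|^2)^{1/2}$ is thus at most $C\sqrt{Nb}$, except with probability $2e^{-N/2}$. Since $\|A_jA_i^T\|\le2\|\Gamma_j\|/\sqrt d$, this gives (c).

Finally, $A_ja$ is almost surely nonzero and is independent of the restriction of $A_j$ to $a^\perp$. The linear forms $w\mapsto\sqrt d\,a^TA_j^TA_jw/\|A_ja\|$ on $a^\perp$ are therefore the rows of a standard Gaussian $(N-1)\times(d-1)$ matrix. Its norm is at most $3\sqrt N$, except with probability $2e^{-N/2}$. This gives (d).

There are at most $N5^b$ pairs $(i,z)$, and $300/128>\ln9$. So the total failure probability tends to zero as $d\to\infty$, uniformly in $b$. ■

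**Proof of Theorem 6.** Since $\kappa_1\ge1$, we may assume that $n$ is large. Put

$$d=\Big\lfloor\frac n{3600}\Big\rfloor,\qquad b=\min\Big\{\Big\lceil\log_5\frac mn\Big\rceil,\lfloor\sqrt d\rfloor\Big\},\qquad h=\Big(\frac{d^2}b\Big)^{1/3}.$$

Because $b\le\sqrt d$, we have

$$1\le b\le h\le d,\qquad bh\le d,\qquad h^2b/d=d/h.\tag{6}$$

With the matrices of Lemma 7 define the symmetric weights

$$\omega_{ii}=d,\qquad\omega_{ij}=1+\frac db\|A_jA_i^T\|^2\quad(j\ne i).$$

By (c), $\sum_i\omega_{ij}\le Cd$ for every $j$.

Split $x=(y,t)\in\mathbb R^d\times\mathbb R^{n-d}$, and let $\delta=C_1/\sqrt h$ with an absolute constant $C_1$ to be chosen. Define $G$ by

$$t\ge0,\qquad\sum_jt_j\le1,\qquad z^TA_iy\le\delta\sum_{j=1}^N\omega_{ij}t_j\quad(1\le i\le N,\ z\in Z).\tag{7}$$

Since $N\le n/12$ and $5^b\le5m/n$, these are at most $n+5m/12\le m$ inequalities. On $G$ we have $\|A_iy\|\le2\delta\sum_j\omega_{ij}t_j$. Summing over $i$ and using (b) gives $\sqrt{db}\,\|y\|\le C\delta d$. As $\|t\|^2\le1\le d/(bh)$, we conclude that

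$$R(G)^2\le(1+CC_1^2)\,\frac d{bh}.\tag{8}$$

Now choose $j$ uniformly from $\{1,\dots,N\}$, set $t=e_j$, and draw $y$ from the centered Gaussian distribution with covariance

$$B_j=I+hA_j^TA_j .$$

Let $\Lambda$ be the corresponding expectation. Then $\Lambda(\|x\|^2)\ge d$. We claim that $\Lambda$ is feasible for $k=1$.

Only the last group of constraints in (7) needs attention. Let $g=\delta\sum_j\omega_{ij}t_j-a^Ty$ with $a=A_i^Tz$. An affine function $q$ has the form $q(y,e_j)=\gamma_j+w^Ty$, where $w$ does not depend on $j$. Minimizing over the $\gamma_j$ gives

$$N\Lambda(gq^2)=\sum_j\big[\delta\omega_{ij}(\gamma_j^2+w^TB_jw)-2\gamma_ja^TB_jw\big]\ge\delta d\,w^TB_iw-\frac1\delta\sum_j\frac{(a^TB_jw)^2}{\omega_{ij}}.$$

It therefore suffices to prove

$$\sum_j\frac{(a^TB_jw)^2}{\omega_{ij}}\le C\,\frac dh\,w^TB_iw,\tag{9}$$

and then to take $C_1^2$ equal to the constant in (9).

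By Cauchy–Schwarz and (a), the term $j=i$ is at most $(4+16h)d^{-1}w^TB_iw$. Since $1\le h\le d$, this is at most $20(d/h)w^TB_iw$.

For the other terms write $w=\beta a+w'$ with $w'\perp a$. Then $|\beta|\le4|a^Tw|$ by (a), and

$$a^TB_jw=a^Tw+h\beta\|A_ja\|^2+h\,a^TA_j^TA_jw'.$$

We use $\omega_{ij}\ge1$ for the first summand and $\omega_{ij}\ge(d/b)\|A_ja\|^2$ for the other two. By (c), (d) and (6),

$$\sum_{j\ne i}\frac{(a^TB_jw)^2}{\omega_{ij}}\le C\Big[d\,(a^Tw)^2+\frac{h^2b^2}d(a^Tw)^2+\frac{h^2b}d\|w\|^2\Big]\le C\,\frac dh\big[h(a^Tw)^2+\|w\|^2\big].$$

Since $|a^Tw|\le\|A_iw\|$, the last bracket is at most $w^TB_iw$. This proves (9).

Thus $r_1(G)^2\ge d$, and (8) yields

$$\frac{r_1(G)}{R(G)}\ge c\sqrt{bh}=c\,(db)^{1/3}.$$

As $d\ge cn$ and $b\ge c\min\{\ln(m/n),\sqrt n\}$, the theorem follows. ■

## 5 Lower bounds for multipliers of higher degree

In this section $k$ is fixed, the constants $c,C$ may depend on $k$, and $\varepsilon_k$ is as in (3).

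**Theorem 8** *If $m\ge n\log_2(2n)$, then $\kappa_k(n,m)\ge c_k\,n^{1/4+\varepsilon_k}$ with $c_k>0$ depending only on $k$.*

By the comment closing Section 3, no fixed degree of the multipliers can therefore make up for the missing products $g_ig_j$. The polytopes in this proof are explicit. They are lifted polyhedral approximations of a ball, in the spirit of [3], obtained by replacing the constraints $y_i^2\le t_i$ by tangent lines. We start with a single parabola.

**Lemma 9** *For every sufficiently small $\tau>0$ there is a linear functional $\Lambda_0$ on the polynomials in $(y,t)\in\mathbb R^2$ of degree at most $2k+1$ such that*

$$\Lambda_0(1)=1,\qquad\Lambda_0(t)\le C\tau,\qquad\Lambda_0(y^2)\ge c\,\tau^{1/2-2\varepsilon_k},$$

*and such that, for all nonzero $q$ of degree at most $k$ and all $\theta\in\mathbb R$,*

$$\Lambda_0(q^2)>0,\qquad\Lambda_0(tq^2)\le C\Lambda_0(q^2),\qquad\Lambda_0((t-2\theta y+\theta^2)q^2)\ge0.$$

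**Proof.** Put $h=\tau^{-2\varepsilon_k}$, and for $j=0,\dots,k$ define

$$\rho_j=h^{2-(k+1)2^{k+1-j}},\qquad a_j=\rho_1\cdots\rho_j,\qquad b_j=\tau h^{2j},$$

with $a_0=1$. Then $\rho_0=\tau$, $\rho_{j+1}^2=h^2\rho_j$ and $\rho_k=h^{-2k}$. The $\rho_j$ increase, and $\rho_j/\rho_{j+1}\to0$ as $\tau\to0$. Induction gives $b_j=\rho_ja_j$. Consequently

$$b_0\le\dots\le b_k\le a_k\le\dots\le a_0,\qquad b_k^2=\tau a_k.\tag{10}$$

Let $0\le i<j\le k$. If $i+j$ is even, then $a_{(i+j)/2}^2/(a_ia_j)\to0$ as $\tau\to0$. If $i+j$ is odd, log-convexity of the sequence $a_j$ gives

$$a_{(i+j+1)/2}^2\le a_{i+1}a_j=a_i\rho_{i+1}a_j\le a_ib_j.\tag{11}$$

Define $\Lambda_1$ by

$$\Lambda_1(y^{2j})=a_j,\qquad\Lambda_1(ty^{2j})=\frac{b_j}{2j+1}\qquad(j=0,\dots,k),$$

and by zero on all other monomials. With a constant $K$ to be chosen, let

$$\Lambda_2(p)=\Lambda_1(p)+K\tau\int_{[0,1]^2}p.$$

Write $q=\sum_{i\le k}u_iy^i+t\sum_{j<k}v_jy^j+t^2\tilde q$, and define $\alpha,\beta,\gamma\ge0$ by

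$$\alpha^2=\sum_ia_iu_i^2,\qquad\beta^2=\sum_ib_iu_i^2,\qquad\gamma^2=\tau\int_{[0,1]^2}q^2.$$

Equivalence of norms in finite dimension gives $|v_j|\le C\gamma/\sqrt\tau$. By (10),

$$b_k|u_iv_j|\le C\alpha\gamma .$$

Hence the terms containing a product $u_iv_j$ contribute at most $C\alpha\gamma$ in absolute value, both to $\Lambda_1(q^2)$ and to $\Lambda_1(yq^2)$.

The rest of $\Lambda_1(q^2)$ is $\sum_{i+j\text{ even}}a_{(i+j)/2}u_iu_j$, which is at least $\alpha^2/2$ for small $\tau$. We can thus fix $K$, independently of $\tau$, such that

$$\Lambda_2(q^2)\ge\tfrac12\alpha^2-C\alpha\gamma+K\gamma^2\ge\tfrac14(\alpha^2+\gamma^2).\tag{12}$$

Next, $\Lambda_1(tq^2)=\frac\tau2\int_{-1}^1(\sum_iu_ih^is^i)^2\,ds$. Equivalence of norms again gives

$$c(\beta^2+\gamma^2)\le\Lambda_2(tq^2)\le C(\beta^2+\gamma^2).\tag{13}$$

Since $\beta\le\alpha$, this implies $\Lambda_2(tq^2)\le C\Lambda_2(q^2)$.

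Finally, by (11), each term $a_{(i+j+1)/2}u_iu_j$ in $\Lambda_1(yq^2)$ is at most $\alpha\beta$ in absolute value. Therefore $|\Lambda_2(yq^2)|\le C(\alpha\beta+\alpha\gamma+\gamma^2)$. By (12) and (13) there is $\eta>0$, depending only on $k$, with

$$\eta^2\Lambda_2(yq^2)^2\le\Lambda_2(q^2)\,\Lambda_2(tq^2).$$

This says that $\Lambda_2((t-2\theta\eta y+\theta^2)q^2)\ge0$ for all $\theta$. Put $\Lambda_0(p)=\Lambda_2(p(\eta y,t))/(1+K\tau)$. The remaining assertions follow from $\Lambda_2(t)\le(1+K)\tau$ and $\Lambda_2(y^2)\ge a_1=h\sqrt\tau$. ■

**Proof of Theorem 8.** We may assume that $n$ is large. Put $N=\lfloor n/2\rfloor$ and $\tau=1/N$. On the variables $(y_i,t_i)$, $i=1,\dots,N$, let $\Lambda$ be the tensor product of $N$ copies of $\Lambda_0$. If $n$ is odd, we constrain the remaining coordinate to $[0,1]$ and let $\Lambda$ evaluate it at zero.

Let $H$ be the space of bivariate polynomials of degree at most $k$, with inner product $\Lambda_0(pq)$. Polynomials of degree at most $k$ in the $N$ pairs form a subspace of $H^{\otimes N}$. Tensor products of positive semidefinite forms are positive semidefinite, so for $\deg q\le k$

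$$\Lambda(q^2)\ge0,\qquad\Lambda((t_i-2\theta y_i+\theta^2)q^2)\ge0 .$$

Let $\Pi$ be the orthogonal projection of $H$ onto the orthogonal complement of the constants. For $q\in H$ we have $q=\Lambda_0(q)+\Pi q$, and thus

$$\Lambda_0(tq^2)\le2\Lambda_0(t)\Lambda_0(q)^2+2\Lambda_0(t(\Pi q)^2)\le C(\tau|q|^2+|\Pi q|^2).$$

This inequality between forms carries over to $H^{\otimes N}$, with $t_i$ and the projection $\Pi_i$ acting on the $i$-th factor. The $\Pi_i$ commute, and a monomial of degree at most $k$ is annihilated by all but at most $k$ of them. So every $q$ of degree at most $k$ lies in the sum of the eigenspaces of $\sum_i\Pi_i$ for the eigenvalues $0,\dots,k$. It follows that

$$\Lambda\Big(\sum_it_i\,q^2\Big)\le C(N\tau+k)|q|^2=T\Lambda(q^2),$$

where $T$ depends only on $k$.

Put $J=\lceil\frac12\log_2N\rceil$. We have shown that $\Lambda$ is feasible for the polytope $G$ given by

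$$\sum_it_i\le T,\qquad t_i\ge2\theta y_i-\theta^2\quad\big(1\le i\le N,\ \theta\in\{0,\pm1,\pm2^{-1},\dots,\pm2^{-J}\}\big).$$

For large $n$ it has at most $N(2J+3)+3\le n\log_2(2n)$ inequalities.

On $G$ we have $0\le t_i\le T$, and there are three cases for $y_i$.

- If $|y_i|\ge1$, then $t_i\ge|y_i|$ and hence $y_i^2\le Tt_i$.
- If $2^{-J}\le|y_i|\le1$, some admissible $\theta$ has $|y_i-\theta|\le|y_i|/2$, which gives $y_i^2\le\frac43t_i$.
- Otherwise $y_i^2\le1/N$.

Thus $R(G)\le C$, whereas $r_k(G)^2\ge N\Lambda_0(y^2)\ge cN^{1/2+2\varepsilon_k}$. ■

## 6 Robust least-squares problem

We finally consider the worst-norm problem of [17],

$$t_{\rm opt}=\inf_y\max_{x\in G}\|L(x,y)\|,\tag{14}$$

in the case where $L(x,y)=U(y)x+u(y)$ is a column vector and $U,u$ are affine in the design variable $y$.

For the linear fractional representation with $\Delta(x)=x$, the S-procedure relaxation in [17] minimizes $\gamma>0$ over all $y$ and symmetric $P$ with

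$$\begin{pmatrix}x\\1\end{pmatrix}^TP\begin{pmatrix}x\\1\end{pmatrix}\in Q_k,\qquad P+\frac1\gamma\begin{pmatrix}U(y)&u(y)\end{pmatrix}^T\begin{pmatrix}U(y)&u(y)\end{pmatrix}\prec\begin{pmatrix}0&0\\0&\gamma\end{pmatrix}.$$

The direct relaxation instead requires

$$M_\gamma:=\begin{pmatrix}\gamma&L^T\\L&\gamma I\end{pmatrix}=S_0+S_1g_1+\cdots+S_mg_m$$

with sos matrices $S_i=T_i^TT_i$ of degree at most $2k$. Denote the two optimal values by $t_k$ and $t_k^{\rm dir}$. Both are upper bounds on $t_{\rm opt}$.

**Corollary 10** *Let $m>n$. The smallest $\kappa$ such that $t_k\le\kappa\,t_{\rm opt}$ for all such problems (14), with $n$ uncertain parameters and at most $m$ inequalities, is $\kappa_k(n,m)$. For $t_k^{\rm dir}$ the smallest such constant lies between $\kappa_{k+1}(n,m)$ and $\kappa_k(n,m)$.*

**Proof.** The S-procedure conditions imply $\gamma^2-\|L\|^2\in Q_k$. Conversely, suppose that this membership holds, and increase $\gamma$ slightly. By Lemma 2 we then have $\gamma^2-\|L\|^2-\epsilon(1+\|x\|^2)\in Q_k$ for some $\epsilon>0$. Dividing this polynomial by $\gamma$ defines an admissible $P$. Hence

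$$t_k=\inf\{\gamma>0:\ \gamma^2-\|L(\cdot,y)\|^2\in Q_k\text{ for some }y\}.$$

The choice $L(x,y)=x$ shows that $\kappa\ge\kappa_k(n,m)$.

For the converse, fix $y$ and $\epsilon>0$, and write

$$\|L(x,y)\|^2+\epsilon\|x\|^2=\|Wx+w\|^2+\sigma^2$$

with an invertible $n\times n$ matrix $W$. The polytope $WG+w$ is again described by at most $m$ inequalities. Pulling its certificate back to $G$ gives

$$t_k^2\le r_k(WG+w)^2+\sigma^2\le\kappa_k(n,m)^2\max_{x\in G}\big(\|L(x,y)\|^2+\epsilon\|x\|^2\big).$$

Let $\epsilon\to0$ and minimize over $y$.

The last assertion follows from $t_{k+1}\le t_k^{\rm dir}\le t_k$. These two inequalities are consequences of the identities

$$\begin{pmatrix}\gamma\\-L\end{pmatrix}^TM_\gamma\begin{pmatrix}\gamma\\-L\end{pmatrix}=\gamma(\gamma^2-\|L\|^2),\qquad\gamma M_\gamma=\begin{pmatrix}L&\gamma I\end{pmatrix}^T\begin{pmatrix}L&\gamma I\end{pmatrix}+\begin{pmatrix}\gamma^2-\|L\|^2&0\\0&0\end{pmatrix}.$$

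■

In particular, for $m\ge2n$ the worst-case conservatism of this S-procedure relaxation with quadratic multipliers has exactly the order (2). With multipliers of degree $2k$, neither relaxation loses more than the factor $1/\xi_{n,k}$ on any polytope.
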